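# Sharp Order-Only Bounds on Preview and Delay in the Inversion of Linear Systems with Strongly Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the preview needed to invert a linear system depend on its transmission zeros or on closed-loop decay rates. We give a mean-square bound that depends on the system only through its order $n$. The system may be time-varying, non-square or unstable, and subject to arbitrary convex constraints and penalties at each time. Suppose that the desired output is Gaussian with covariance at most $\sigma^2I$, or more generally strongly log-concave with the same parameter. Then a preview of $N$ steps costs at most $n\sigma^2/(N+1)$ per step more than full preview. This remains true under finitely valued random disturbances and parameter variations of known law, provided they are independent of the desired output and are observed after they occur.

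For the reconstruction of independent strongly log-concave inputs in log-concave noise, the excess error per step, *summed over all delays*, is at most $n\sigma^2$. Both bounds are attained. For stable, square, invertible time-invariant systems with white Gaussian signals, we also evaluate this sum in the low-noise limit. In units of $\sigma^2$, each minimum phase zero contributes $0$, each non-minimum phase zero $1$, and each zero on the unit circle $1/4$.

## 1. Introduction

Feedforward control and unknown input reconstruction both call for an inverse of the plant. When the plant has non-minimum phase (NMP) zeros, its bounded inverse is non-causal. The controller must then see the desired output in advance, and the estimator must wait for later measurements. How long this preview or delay has to be is a basic design question.

The classical inversion theory is due to Silverman [1], Sain and Massey [2] and Moylan [3]. Zou and Devasia [4] and Marro and Zattoni [5] obtained approximate NMP inverses from a finite window. Their errors decay exponentially, at a rate that vanishes as a zero approaches the stability boundary. The dependence of optimal preview performance on the zeros is studied in [6,7]. Zeros on the boundary have been handled by modifying the internal dynamics [8] or, recently, by restricting to periodic inputs [9].

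Our starting point is the work of Naderi and Khorasani [10], who treat tracking and reconstruction in one framework. They reconstruct the minimum phase (MP) states with delay $n$ and approximate the NMP states with a further delay $n_d$. Zeros on the unit circle receive a separate filter. They report that taking $n_d$ to be four or five times $n$ is usually enough, although their error bound does not imply any such rule. They leave disturbances and model uncertainty open.

Later work on predictive control compares finite preview with full preview. The gap is known to close for linear-quadratic problems [11,12], time-varying systems [13] and constrained problems [14]. The rates depend on Riccati solutions, controllability constants or an assumed decay of sensitivity, so they are not uniform over the systems of a given order. The same holds for the classical rule that a smoothing lag should be several filter time constants [15].

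We show that a window proportional to the order is the correct universal rule, if performance is measured in mean square against the best non-causal solution. Without constraints and with Gaussian signals, this comes down to a rank count, since $n$ linear conditions cost at most $n\sigma^2$ in least squares. With constraints the optimal inverse is nonlinear, and the rank count no longer applies directly. We prove that its conclusion nevertheless survives with the same constant.

The main contributions are the following.

1. For tracking of a strongly log-concave desired output under convex constraints, the loss from a preview of $N$ steps is at most $n\sigma^2/(N+1)$ per step (Theorem 2). No condition is placed on zeros, relative degree, controllability, observability or strict feasibility. Causally observed uncertainty with finitely many scenarios is allowed.
2. For reconstruction of independent strongly log-concave inputs in log-concave noise, the same bound holds. Moreover, the per-step losses at all delays sum to at most $n\sigma^2$ (Theorem 1).
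3. For stable, square, invertible time-invariant systems with white Gaussian signals, the low-noise limit of this sum is an exact count of the zeros (Theorem 3).
4. The bounds are attained by time-varying systems for every $n$ and $N$. The bound $n\sigma^2/(N+1)$ is approached by scalar time-invariant systems when $n$ is large and $N\ge n-1$. The tracking bound fails without convexity, and it fails for independent binary desired outputs (Section 6).

To our knowledge these results are new. Theorem 2 rests on a bound for the expected value of perfect information, a quantity studied in [16,17], in terms of the dimension of the state. We prove it using Eldan's stochastic localization [18], in the filtering form of [19]. The controller is a form of hindsight optimization [20].

Section 2 states the problems. Sections 3 and 4 treat reconstruction and tracking, and Section 5 treats zeros on the unit circle. Section 6 contains the extremal examples. The longer proofs are in the appendices.

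## 2. Problem Statement

For $k=0,\dots,T-1$, consider

$$
\mathbf S:\quad
\begin{cases}
x(k+1)=A_kx(k)+B_ku(k)+d(k),\\
y(k)=C_kx(k)+D_ku(k)+v(k),
\end{cases}\tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. The model and all probability laws are known over the whole horizon. Signal windows are truncated at time $T-1$.

**Definition 1.** A random vector $w$ is *log-concave* if it has a density $e^{-\phi}$ on some affine subspace, where $\phi$ is convex with values in $(-\infty,\infty]$. It is *$\sigma$-regular*, or strongly log-concave, if in addition $\phi(w)-|w|^2/(2\sigma^2)$ is convex.

A Gaussian vector with any mean and with covariance at most $\sigma^2I$ is $\sigma$-regular. This covers a known trajectory plus a stationary Gaussian process whose spectral density is at most $\sigma^2I$. The property is preserved by conditioning on a convex set, for example on amplitude and rate limits.

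***Problem 1: Unknown input reconstruction.*** Put $\hat u(k|\tau)=\mathbb E[u(k)\mid y(0),\dots,y(\tau)]$. The least mean-square error with delay $N$ is

$$
R_N=\sum_{k=0}^{T-1}\mathbb E|u(k)-\hat u(k|k+N)|^2 .
$$

Compare it with $R_\infty:=R_{T-1}$, which uses the whole record.

**Assumption 1.** The matrices in (1) are deterministic. The vectors $x(0)$, $u(k)$, $d(k)$, $v(k)$, $0\le k<T$, are mutually independent and log-concave. Each $u(k)$ is $\sigma$-regular.

Constants are log-concave, so the noise-free case is included.

***Problem 2: Output tracking.*** Let $y_d$ be the desired output, and let $\omega_0,\dots,\omega_{T-1}$ describe the uncertainty in the plant. A controller with preview $N$ chooses $u(k)$ as a Borel function of $y_d(0),\dots,y_d(k+N)$ and $\omega_0,\dots,\omega_{k-1}$. Let $J_N$ be the infimum over such controllers of

$$
\mathbb E\sum_{k=0}^{T-1}\Big(|y(k)-y_d(k)|^2+c_k(x(k),u(k))\Big).\tag{2}
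$$

Compare it with $J_\infty:=J_{T-1}$, for which all of $y_d$ is known from the start.

**Assumption 2.**

- (i) The stacked vector $(y_d(0),\dots,y_d(T-1))$ is $\sigma$-regular.
- (ii) The sequence $\omega$ takes finitely many values and is independent of $y_d$. The data $A_k,B_k,C_k,D_k,d(k),v(k),c_k$ may depend on $\omega_0,\dots,\omega_k$. The state $x(0)$ is fixed.
- (iii) Each $c_k:\mathbb R^{n+m}\to[0,\infty]$ is convex and lower semicontinuous, and $J_\infty<\infty$.

Infinite values of $c_k$ encode hard constraints. A terminal cost or constraint can be included in $c_{T-1}$. When $\omega$ takes only one value, we call the plant *deterministic*.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and

$$
q=\Big\lfloor\frac{T-1}{N+1}\Big\rfloor,\qquad k_j=j(N+1)\quad(0\le j\le q).
$$

The times $k_j$ divide the horizon into $q+1$ *blocks*, each of length at most $N+1$.

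We use three standard facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [21].
- **(F2)** For a probability density proportional to $e^{-W}$, with $W\in C^2$ and $\nabla^2W\succ0$, every square-integrable $f\in C^1$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2W)^{-1}\nabla f]$ [22]. By approximation, $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$ under every $\sigma$-regular law.
- **(F3)** Conditioning on the value of a linear map restricts the density to an affine slice. In particular, given some coordinates of a $\sigma$-regular vector, the remaining ones are $\sigma$-regular.

## 3. Unknown Input Reconstruction

Later measurements carry information about past inputs only through the present state. We first bound how much an $n$-dimensional linear statistic can reveal.

**Lemma 1.** *Let $\xi$ have a density proportional to $\exp(-|H\xi|^2/(2\sigma^2)-\phi(\xi))$ on an affine subspace, with $H$ linear and $\phi$ convex. Put $U=H\xi$, and let $X=L\xi\in\mathbb R^n$ with $L$ linear. Then*

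$$
\mathbb E\big|\mathbb E[U\mid X]-\mathbb EU\big|^2\le n\sigma^2 .
$$

**Proof.** See Appendix A. ∎

The map $X\mapsto\mathbb E[U\mid X]$ is nonlinear in general, and its range need not lie in an $n$-dimensional subspace.

**Theorem 1.** *Under Assumption 1,*

$$
\sum_{N=0}^{\infty}(R_N-R_\infty)\le n\sigma^2(T-1),\tag{3}
$$

*and for every $N\ge0$,*

$$
0\le R_N-R_\infty\le n\sigma^2\Big\lfloor\frac{T-1}{N+1}\Big\rfloor.\tag{4}
$$

**Proof.** Put $\Delta(k,\tau)=\mathbb E|\hat u(k|T-1)-\hat u(k|\tau)|^2$. This is nonincreasing in $\tau$ and vanishes for $\tau\ge T-1$. By orthogonality,

$$
R_N-R_\infty=\sum_k\Delta(k,k+N).
$$

Fix $\tau\le T-2$, and let $U=(u(0),\dots,u(\tau))$ and $Y=(y(0),\dots,y(\tau))$. The whole output record is a function of $Y$, $x(\tau+1)$ and the vectors $u(k),d(k),v(k)$ with $k>\tau$. These last vectors are independent of $(U,Y,x(\tau+1))$. Hence

$$
\sum_{k\le\tau}\Delta(k,\tau)\le\mathbb E\big|\mathbb E[U\mid Y,x(\tau+1)]-\mathbb E[U\mid Y]\big|^2 .
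$$

Let $\xi$ collect $x(0)$ and all inputs and noises up to time $\tau$. By (F3), its law given $Y$ has the form required in Lemma 1. Taking $X=x(\tau+1)$ gives

$$
\sum_{k\le\tau}\Delta(k,\tau)\le n\sigma^2.\tag{5}
$$

Summing (5) over $\tau=0,\dots,T-2$ gives (3).

If $k$ lies in a block whose last time is $\tau$, then $\Delta(k,k+N)\le\Delta(k,\tau)$. By (5), each of the first $q$ blocks contributes at most $n\sigma^2$ to $R_N-R_\infty$. The last block contributes zero. This proves (4). ∎

## 4. Inversion-Based Output Tracking

### 4.1 The cost of committing to a state

A controller that sees one block of $y_d$ must choose the state at the end of that block without seeing the rest. The next lemma bounds the resulting loss. The index $i$ ranges over finitely many scenarios.

**Lemma 2.** *Let $w\in\mathbb R^d$ be $\sigma$-regular, and let*

$$
F(\pi,w)=\psi(\pi)+\sum_ip_iV_i(X_i\pi,w),\qquad\pi\in\mathbb R^p,\tag{6}
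$$

*where $p_i\ge0$, $\sum_ip_i=1$, and the maps $X_i:\mathbb R^p\to\mathbb R^n$ are affine. Suppose that $\psi$ and the $V_i$ are smooth, jointly convex and bounded below, with bounded Hessians. Suppose also that $\psi$ is strongly convex and that $\nabla^2_{ww}V_i\preceq2I$. Then*

$$
\min_\pi\mathbb EF(\pi,w)\le\mathbb E\min_\pi F(\pi,w)+n\sigma^2 .
$$

**Proof.** See Appendix B. ∎

The bound does not depend on $p$, $d$ or the number of scenarios. The proof reveals $w$ gradually. At each instant, the gain from re-optimizing is governed by an average of matrices of rank at most $n$.

### 4.2 The tracking bound

For a deterministic plant, a *waypoint controller* fixes the states $x(k_1),\dots,x(k_q)$ off-line. On each block it uses only that block of $y_d$, so it has preview $N$.

**Theorem 2.** *Under Assumption 2, for every $N\ge0$,*

$$
0\le J_N-J_\infty\le n\sigma^2\Big\lfloor\frac{T-1}{N+1}\Big\rfloor.\tag{7}
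$$

*For a deterministic plant, (7) still holds when the infimum defining $J_N$ is restricted to waypoint controllers.*

**Proof.** The lower bound is immediate. A *node* at time $k$ is a history $(\omega_0,\dots,\omega_{k-1})$ of positive probability. A *plan* assigns an input to each node, so it is a finite-dimensional vector. Let $\Phi(\mathbf u,r)$ be the cost of the plan $\mathbf u$, averaged over $\omega$, when $y_d=r$. By independence, a controller $r\mapsto\mathbf u(r)$ has cost $\mathbb E\Phi(\mathbf u(y_d),y_d)$.

*Step 1: smooth penalties.* Suppose first that each $c_k$ is the sum of $\delta|u|^2$, with $\delta>0$, and a smooth convex function that is bounded below and has bounded Hessian.

For a node $i$ at time $k_j$, let $V_i(x,w)$ be the least conditional expected remaining cost from the state $x$, when the remaining desired output is known to be $w$. The function being minimized is smooth and jointly convex in the plan, $x$ and $w$. It has bounded Hessian and is strongly convex in the plan. By the implicit function theorem and the Schur complement formula, $V_i$ is smooth and convex with bounded Hessian. It is also bounded below.

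Moreover, $V_i(x,w)-|w|^2$ is a minimum of affine functions of $w$, and is therefore concave in $w$. Thus $\nabla^2_{ww}V_i\preceq2I$.

We use the following controller.

**Table 1.** Tracking algorithm with preview $N$, executed at each time $k_j$.

| Step | Action |
|---|---|
| 1 | Read the present node, the state, and $y_d$ up to time $k_j+N$. Let $w$ be the unseen part of $y_d$. |
| 2 | For a plan $\pi$ on the present block, let $\psi(\pi)$ be the conditional expected cost of the block. |
| 3 | For each successor node $i$ at time $k_{j+1}$, let $p_i$ be its conditional probability and $X_i\pi$ the state reached. Form $F$ as in (6). On the last block, take $F=\psi$. |
| 4 | Apply the plan that minimizes $\mathbb E[F(\pi,w)\mid y_d(0),\dots,y_d(k_j+N)]$. |

The objective in line 4 is measurable in the data, and is continuous and strongly convex in $\pi$. Its minimizer is therefore unique and measurable.

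Let $\mathcal V_j$ be the value of $V_i$ at the realized node, state and desired output at time $k_j$. Let $\mathcal C_j$ be the realized cost of block $j$. Dynamic programming gives $\min_\pi F(\pi,w)=\mathcal V_j$.

At a fixed node, the state and $\psi$ depend only on the part of $y_d$ already seen. Given that part, $w$ is $\sigma$-regular by (F3). Lemma 2 therefore gives

$$
\mathbb E[\mathcal C_j+\mathcal V_{j+1}]\le\mathbb E\mathcal V_j+n\sigma^2\qquad(j<q).
$$

Nothing of $y_d$ is unseen on the last block, so $\mathbb E\mathcal C_q=\mathbb E\mathcal V_q$. Summing over $j$, the total cost is at most

$$
\mathbb E\min_{\mathbf u}\Phi(\mathbf u,y_d)+qn\sigma^2.\tag{8}
$$

*Step 2: waypoints.* Keep the smooth penalties and let the plant be deterministic. The map $\mathbf u\mapsto(x(k_1),\dots,x(k_q))$ is affine. Write $\mathbf u=\pi+\mathbf u'$, where $\mathbf u'$ lies in the kernel of its linear part and $\pi$ lies in the orthogonal complement. That complement has dimension at most $qn$.

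Apply Lemma 2 with $qn$ in place of $n$, a single scenario, $w=y_d$, and

$$
\psi(\pi)=\delta|\pi|^2,\qquad V(\pi,w)=\min_{\mathbf u'}\big(\Phi(\pi+\mathbf u',w)-\delta|\pi|^2\big).
$$

The hypotheses hold as in Step 1, because $|\mathbf u|^2=|\pi|^2+|\mathbf u'|^2$. We obtain a deterministic $\pi$ whose expected cost is at most (8). Fixing $\pi$ fixes the waypoints, and the minimization over $\mathbf u'$ then separates over the blocks. This is a waypoint controller.

*Step 3: general penalties.* For each $k$ and each scenario, write $c_k=\sup_{a\ge1}\ell_a$, with $\ell_a$ affine and $\ell_1=0$. Fix $\delta>0$, and for integers $h\ge1$ define

$$
c_k^{h}=\frac1h\log\Big(\frac1h\sum_{a\le h}e^{h\ell_a}\Big).
$$

This function is smooth and convex with bounded Hessian, and

$$
\max_{a\le h}\ell_a-\frac{\log h}{h}\le c_k^h\le c_k.\tag{9}
$$

Apply Step 1 or Step 2 to the penalties $c_k^h+\delta|u|^2$. This gives a controller $\mathbf u^h$ whose cost with these penalties is at most

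$$
K_\delta:=\mathbb E\inf_{\mathbf u}\Big(\Phi(\mathbf u,y_d)+\delta\,\mathbb E_\omega\sum_k|u(k)|^2\Big)+qn\sigma^2 .
$$

Here $\Phi$ uses the original penalties. Since $J_\infty<\infty$, some fixed plan has finite penalties. Its cost is quadratic in $y_d$, so $K_\delta<\infty$.

By (9), the controllers $\mathbf u^h$ are bounded in $L^2$, so a subsequence converges weakly to some $\mathbf u$. The square-integrable controllers with preview $N$ form a closed linear subspace of $L^2$, and so do the square-integrable waypoint controllers. Hence $\mathbf u$ belongs to the same class as the $\mathbf u^h$.

For fixed $h_0$, the cost with penalties $\max_{a\le h_0}\ell_a$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. By (9), its value at $\mathbf u$ is at most $K_\delta$. Monotone convergence as $h_0\to\infty$ shows that the original cost of $\mathbf u$ is at most $K_\delta$.

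Finally, dominated convergence gives

$$
\lim_{\delta\downarrow0}K_\delta=\mathbb E\inf_{\mathbf u}\Phi(\mathbf u,y_d)+qn\sigma^2\le J_\infty+qn\sigma^2 .\qquad∎
$$

**Remark 1.** Theorems 1 and 2 show that $N+1\ge n/\varepsilon$ guarantees an excess of at most $\varepsilon\sigma^2$ per step, for every horizon. They bound only the loss caused by the finite window. The quantities $R_\infty$ and $J_\infty$ contain the errors that no window can remove.

For a time-invariant problem, one waypoint is enough.

**Corollary 1.** *Let the plant be deterministic, let all its data and $c_k=c$ be time-invariant, and let $\{c<\infty\}$ be bounded. Let $y_d$ be stationary, and let Assumption 2 hold for every $T$. Then there is a state $\bar x$ with the following property. The controller that starts at $\bar x$ and returns to it at least cost on every block has average expected cost at most*

$$
\limsup_{T\to\infty}\frac{J_\infty}{T}+\frac{n\sigma^2}{N+1}.
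$$

**Proof.** Let $h(x,x')$ be the expected least cost of a full block from $x$ to $x'$. It is convex. It is lower semicontinuous by compactness and Fatou's lemma.

For $T=(q+1)(N+1)$, Theorem 2 gives waypoints $x_j=x(k_j)$ with

$$
\sum_{j<q}h(x_j,x_{j+1})\le J_\infty+qn\sigma^2+1 .
$$

Divide by $q$ and apply Jensen's inequality. The averages of $x_0,\dots,x_{q-1}$ and of $x_1,\dots,x_q$ are bounded and differ by $O(1/q)$. Take $\bar x$ to be a common subsequential limit, and use lower semicontinuity. ∎

## 5. Transmission Zeros on the Unit Circle

We now determine how much of the allowance $n\sigma^2$ in (3) a given time-invariant system uses. Let $m=l$ and $d=0$, and let all eigenvalues of $A$ lie inside the unit circle. Assume that $G(z)=C(zI-A)^{-1}B+D$ satisfies $\det G\not\equiv0$.

Let $u$ and $v$ be independent white Gaussian sequences on $\mathbb Z$, with covariances $\sigma^2I$ and $\rho\sigma^2I$. Write $e_N(\rho)$ for the steady-state least mean-square error in $u(k)$ with delay $N$. Write $e_\infty(\rho)$ for the error given the whole output.

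**Theorem 3.** *In this setting, let $\beta$ and $\gamma$ be the numbers of zeros of $\det G$ in $1<|z|\le\infty$ and on $|z|=1$, respectively, counted with multiplicity. Then*

$$
\lim_{\rho\downarrow0}\ \sum_{N=0}^\infty\big(e_N(\rho)-e_\infty(\rho)\big)=\sigma^2\Big(\beta+\frac\gamma4\Big).\tag{10}
$$

**Proof.** See Appendix C. ∎

Thus the location of an NMP zero affects how its loss is spread over the delays, but not the total. A zero on the unit circle has weight $1/4$, whatever its direction or multiplicity structure.

**Remark 2.** The same limit holds for noise-free steady-state tracking of a white desired output of covariance $\sigma^2I$, using stable linear filters and the input penalty $\rho|u|^2$. Completing the square gives formula (C.1) for $G^\top$, which has the same $\beta$ and $\gamma$.

## 6. Case Studies

Call (1) *lossless* if $m=l$, $d=0$, $v=0$, and every matrix $\begin{bmatrix}A_k&B_k\\C_k&D_k\end{bmatrix}$ is orthogonal. Let $g(s,k)$ be its impulse response from $u(k)$ to $y(s)$. For such systems we use the following data.

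- In Problem 1, $x(0)$ and the $u(k)$ are independent $\mathcal N(0,\sigma^2I)$ vectors.
- In Problem 2, $x(0)=0$, the $y_d(k)$ are independent $\mathcal N(0,\sigma^2I)$ vectors, and the only penalty is $|x(T)|^2$.

**Lemma 3.** *For a lossless system with these data,*

$$
R_N-R_\infty=J_N-J_\infty=\sigma^2\sum_{s-k>N}\|g(s,k)\|_F^2 .
$$

**Proof.** The map $(x(0),u)\mapsto(x(T),y)$ is orthogonal. In Problem 1 the output is therefore white, and $\hat u(k|\tau)=\sum_{s\le\tau}g(s,k)^\top y(s)$. This gives the formula for $R_N-R_\infty$.

In Problem 2, let $\mathcal G$ be the block matrix with entries $g(s,k)$. Since $|y|^2+|x(T)|^2=|u|^2$, the cost is $|u-\mathcal G^\top y_d|^2$ plus terms independent of $u$. The best $u(k)$ is thus $\sum_{s\le k+N}g(s,k)^\top y_d(s)$, which gives the same formula. ∎

**Case I: Exact attainment.** Let $m=l=n$, and fix a set $\mathcal K$ of times. For $k\in\mathcal K$, set $x(k+1)=u(k)$ and $y(k)=x(k)$. At all other times, set $x(k+1)=x(k)$ and $y(k)=u(k)$.

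This system is lossless. For $s>k$, we have $g(s,k)=I$ if $k$ and $s$ are consecutive elements of $\mathcal K$, and $g(s,k)=0$ otherwise. By Lemma 3, the excess is $n\sigma^2$ times the number of gaps of $\mathcal K$, within the horizon, that are longer than $N$.

Taking $\mathcal K=\{k_0,\dots,k_q\}$ gives equality in (4) and (7) for every $n$, $N$ and $T$. Any $\mathcal K$ containing $0$ and $T-1$ gives equality in (3).

**Case II: Arbitrary decay.** Let $a_0\ge a_1\ge\dots\ge0$ satisfy $\sum_Na_N=n\sigma^2$. In Case I, draw the gaps of $\mathcal K$ independently with $\mathbb P(\text{gap}>N)=a_N/a_0$. The mean gap is $n\sigma^2/a_0$. By the strong law of large numbers, almost every draw is a fixed system for which

$$
\lim_{T\to\infty}\frac{R_N-R_\infty}{T}=\lim_{T\to\infty}\frac{J_N-J_\infty}{T}=a_N\qquad\text{for all }N .
$$

So every nonincreasing profile that exhausts the allowance in (3) occurs. In particular, the loss of a fixed time-varying system need not decay exponentially.

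**Case III: Scalar time-invariant systems.** A real, stable, all-pass function $G(z)=\sum_jg_jz^{-j}$ of degree $n$ has a minimal lossless realization, namely its balanced one. By Lemma 3, its excess per step tends to $\sigma^2\sum_{j>N}g_j^2$ as $T\to\infty$.

**Proposition 1.** *For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$ and $N\ge n-1$, some real, stable, all-pass function of degree $n$ satisfies*

$$
\sum_{j>N}g_j^2\ge(1-\varepsilon)\frac n{N+1}.
$$

**Proof.** See Appendix D. ∎

These systems are square and minimal, and have no zeros on the unit circle, as assumed in [10]. With $N=5n$, Theorems 1 and 2 guarantee an excess below $\sigma^2/5$ per step. No smaller constant is valid for all orders, even in that class.

**Case IV: The role of the assumptions.** Let $n=1$, $u=(u_1,u_2)$ and $y=u_2$. Let $x(1)=u_1(0)$, and $x(k+1)=x(k)$ for $k\ge1$. Take $T=4N+1$, so that the right side of (7) is at most $3\sigma^2$. Put $S_j=y_d(1)+\dots+y_d(j)$.

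First let the $y_d(k)$ be independent uniform signs. Impose $|u_1(0)|\le\frac12$, and take $c_k=|x-u_2|$ for $k\ge1$. For $r=\pm1$ and $|x|\le\frac12$,

$$
\min_y\big((y-r)^2+|x-y|\big)=\tfrac34-xr .
$$

Hence $J_N-J_\infty=\frac12(\mathbb E|S_{4N}|-\mathbb E|S_N|)\sim\sqrt{N/(2\pi)}$. Independence and boundedness therefore cannot replace $\sigma$-regularity, even with a larger constant.

Next let $y_d$ be standard white Gaussian. Impose $u_2=x$ for $k\ge1$, together with the nonconvex constraint $u_1(0)=\pm\frac12$. Then $J_N-J_\infty=\mathbb E|S_{4N}|-\mathbb E|S_N|=\sqrt{2N/\pi}$. So convexity cannot be dropped either.

## 7. Conclusion

Under Assumptions 1 and 2, the largest mean-square loss that a window of $N$ steps can cause in a linear system of order $n$ is exactly $n\sigma^2\lfloor(T-1)/(N+1)\rfloor$. The value is the same for reconstruction and tracking. Zeros on the unit circle do not increase it. In tracking, neither do convex constraints or causally observed uncertainty. This gives a precise form to the empirical rule of [10].

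We have not proved the summed inequality (3) for constrained tracking. Unobserved parameter uncertainty and nonlinear plants are also outside the present results.

## Appendix A. Proof of Lemma 1

Let $X_\varepsilon=X+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector. Define

$$
\Lambda(x,\theta)=-\log\int\exp\Big(-\frac{|x-L\xi|^2}{2\varepsilon^2}-\frac{|H\xi-\sigma^2\theta|^2}{2\sigma^2}-\phi(\xi)\Big)\,d\xi .
$$

Log-concave laws have exponential moments, so $\Lambda$ is finite and smooth for all $x$ and all small $\theta$. It is convex by (F1).

Put $W(x)=\Lambda(x,0)$ and $f(x)=\mathbb E[U\mid X_\varepsilon=x]$. The density of $X_\varepsilon$ is proportional to $e^{-W}$. At $\theta=0$,

$$
\nabla_\theta\Lambda=-f(x),\qquad\nabla^2_{\theta\theta}\Lambda=\sigma^2I-\operatorname{Cov}(U\mid X_\varepsilon=x)\preceq\sigma^2I .
$$

The full Hessian of $\Lambda$ is positive semidefinite. The Cauchy–Schwarz inequality for this form shows that the Jacobian $f'$ satisfies

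$$
f'^\top f'\preceq\sigma^2\nabla^2W .
$$

Apply (F2) to each component of $f$, under the density proportional to $e^{-W-\delta|x|^2/2}$ with $\delta>0$. This gives

$$
\sum_a\operatorname{Var}_\delta f_a\le\mathbb E_\delta\operatorname{tr}\big[(\nabla^2W+\delta I)^{-1}f'^\top f'\big]\le n\sigma^2 .
$$

Since $f(X_\varepsilon)$ is square integrable, letting $\delta\downarrow0$ yields $\mathbb E|f(X_\varepsilon)-\mathbb EU|^2\le n\sigma^2$.

It follows that every bounded continuous vector function $g$ satisfies

$$
2\,\mathbb E\big[g(X_\varepsilon)^\top(U-\mathbb EU)\big]-\mathbb E|g(X_\varepsilon)|^2\le n\sigma^2 .
$$

Let $\varepsilon\downarrow0$, and then let $g(X)$ approximate $\mathbb E[U\mid X]-\mathbb EU$ in $L^2$. ∎

## Appendix B. Proof of Lemma 2

*Revealing $w$.* Let $\mu$ be the law of $w$. Put $\theta_t=tw+b_t$, where $b$ is an independent standard Brownian motion, and let $\mathcal F_t$ be the filtration of $\theta$. By Bayes' formula, the law of $w$ given $\mathcal F_t$ is $\mu_{t,\theta_t}$, where

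$$
\mu_{t,\theta}(dw)=Z(t,\theta)^{-1}e^{\theta^\top w-t|w|^2/2}\,\mu(dw).
$$

This law is $\sqrt{s_t}$-regular, with $s_t=(\sigma^{-2}+t)^{-1}$.

Write $\langle\cdot\rangle$ for expectation under $\mu_{t,\theta}$. By the innovations theorem, $d\theta_t=\langle w\rangle\,dt+d\tilde b_t$, where $\tilde b$ is an $\mathcal F_t$-Brownian motion (see [19]). Put

$$
\mathcal L=\partial_t+\langle w\rangle^\top\nabla_\theta+\tfrac12\Delta_\theta .
$$

For $f$ of polynomial growth, both $Z$ and $Z\langle f\rangle$ are annihilated by $\partial_t+\frac12\Delta_\theta$. Since $\nabla_\theta\log Z=\langle w\rangle$, it follows that $\mathcal L\langle f\rangle=0$.

*The gain from re-optimizing.* Define

$$
\Gamma(t,\theta,\pi)=\langle F(\pi,\cdot)\rangle,\qquad\Psi(t,\theta)=\min_\pi\Gamma(t,\theta,\pi).
$$

The function $\Gamma$ is $C^2$ and uniformly strongly convex in $\pi$. Its minimizer is therefore $C^1$, and $\Psi$ is $C^2$. Evaluating derivatives of $\Gamma$ at the minimizer, we have

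$$
\Psi_t=\Gamma_t,\qquad\Psi_\theta=\Gamma_\theta,\qquad\Psi_{\theta\theta}=\Gamma_{\theta\theta}-S,\qquad S:=\Gamma_{\theta\pi}\Gamma_{\pi\pi}^{-1}\Gamma_{\pi\theta}.
$$

Since $\mathcal L\Gamma=0$ for each fixed $\pi$,

$$
\mathcal L\Psi=-\tfrac12\operatorname{tr}S.\tag{B.1}
$$

*The rank bound.* Let $Y_i$ be the linear part of $X_i$. At the minimizer, define under $\mu_{t,\theta}$

$$
H_i=\langle\nabla^2_{xx}V_i\rangle\in\mathbb R^{n\times n},\qquad K_i=\operatorname{Cov}(\nabla_xV_i,w)\in\mathbb R^{n\times d}.
$$

Then

$$
\Gamma_{\pi\theta}=\sum_ip_iY_i^\top K_i,\qquad\Gamma_{\pi\pi}\succeq\sum_ip_iY_i^\top H_iY_i .
$$

Joint convexity of $V_i$ and the bound $\nabla^2_{ww}V_i\preceq2I$ give, for $\xi\in\mathbb R^n$,

$$
|\nabla_w(\xi^\top\nabla_xV_i)|^2\le2\,\xi^\top\nabla^2_{xx}V_i\,\xi .
$$

By (F2), $\operatorname{Var}(\xi^\top\nabla_xV_i)\le2s_t\,\xi^\top H_i\xi$, and $\operatorname{Var}(z^\top w)\le s_t|z|^2$ for $z\in\mathbb R^d$. Hence

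$$
(\xi^\top K_iz)^2\le2s_t^2\,(\xi^\top H_i\xi)\,|z|^2.\tag{B.2}
$$

Let $\Pi_i$ be the orthogonal projection onto the row space of $K_i$. It has rank at most $n$. Since $K_iz=K_i\Pi_iz$, we may replace $|z|$ by $|\Pi_iz|$ in (B.2). Therefore

$$
\begin{aligned}
z^\top Sz&=\max_h\big(2h^\top\Gamma_{\pi\theta}z-h^\top\Gamma_{\pi\pi}h\big)\\
&\le\sum_ip_i\sup_\xi\big(2\xi^\top K_iz-\xi^\top H_i\xi\big)\\
&\le2s_t^2\sum_ip_i|\Pi_iz|^2 .
\end{aligned}
$$

Taking the trace gives $0\le\operatorname{tr}S\le2ns_t^2$.

*Integration.* We have $\inf F\le\Psi(t,\theta_t)\le\mathbb E[F(0,w)\mid\mathcal F_t]$. The values of $\Psi(t,\theta_t)$ at finite stopping times are therefore uniformly integrable. Itô's formula, localization and (B.1) give

$$
\Psi(0,0)\le\mathbb E\Psi(t,\theta_t)+n\int_0^\infty s_\tau^2\,d\tau=\mathbb E\Psi(t,\theta_t)+n\sigma^2 .
$$

Since $\theta_t/t\to w$ almost surely, martingale convergence gives $\Gamma(t,\theta_t,\pi)\to F(\pi,w)$ almost surely for all rational $\pi$. Hence

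$$
\limsup_{t\to\infty}\Psi(t,\theta_t)\le\min_\pi F(\pi,w).
$$

By uniform integrability, $\limsup_{t\to\infty}\mathbb E\Psi(t,\theta_t)\le\mathbb E\min_\pi F(\pi,w)$. As $\Psi(0,0)=\min_\pi\mathbb EF(\pi,w)$, the lemma follows. ∎

## Appendix C. Proof of Theorem 3

*Reduction to an area integral.* Regard $G$ as a function of $\zeta=1/z$. Write $G=P/a$, where $a(\zeta)=\det(I-\zeta A)$ and $P$ is a matrix polynomial of degree at most $n$.

By the matrix Fejér–Riesz theorem [23], there is a matrix polynomial $P_\rho$ of degree at most $n$, invertible on the closed unit disc, such that

$$
P_\rho P_\rho^*=PP^*+\rho|a|^2I\qquad\text{on }|\zeta|=1 .
$$

Put $M=P_\rho/a$ and $Q=M^{-1}G=\sum_{j\ge0}Q_j\zeta^j$.

The sequence $\nu=M^{-1}y$ is white with covariance $\sigma^2I$ and is causally equivalent to $y$. Also $\mathbb E[\nu(k+j)u(k)^\top]=\sigma^2Q_j$. Thus

$$
e_N-e_\infty=\sigma^2\sum_{j>N}\|Q_j\|_F^2.\tag{C.1}
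$$

The sum in (10) is therefore $\sigma^2$ times

$$
\mathcal D(Q):=\sum_jj\|Q_j\|_F^2=\frac1\pi\int_{|\zeta|<1}\|Q'\|_F^2\,dA .
$$

This is the squared Hilbert–Schmidt–Hankel norm of $Q$; compare [24]. We compute the contributions of different parts of the disc.

*Away from the zeros on the circle.* The coefficients of $P_\rho$ remain bounded as $\rho\downarrow0$. It suffices to consider a sequence along which $P_\rho\to P_0$.

On the circle, $P_0P_0^*=PP^*$. By Hurwitz's theorem, $P_0$ is invertible in the open disc. So $Q^0=P_0^{-1}P$ is rational, analytic in the disc and unitary on the circle, where its singularities are removable. Its determinant has $\beta$ zeros in the disc. By Parseval's identity and the argument principle,

$$
\mathcal D(Q^0)=\frac1{2\pi i}\oint\operatorname{tr}\big[(Q^0)^{-1}(Q^0)'\big]\,d\zeta=\beta .
$$

Remove from the closed disc neighborhoods of size $\eta$ of the zeros of $\det G$ on the circle. On the remainder, $Q'\to(Q^0)'$ uniformly. The contribution of the remainder therefore tends to $\beta+O(\eta^2)$.

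*Near a zero $\zeta_0$ on the circle.* The area integral is conformally invariant. We use the coordinate $\zeta=\zeta_0e^{is}$, in which the disc corresponds locally to $\operatorname{Im}s>0$. Put $\mathcal H_\eta=\{|s|\le\eta,\ \operatorname{Im}s\ge0\}$.

By Rellich's theorem on analytic Hermitian families [25], for small real $s$ we have

$$
GG^*=U\operatorname{diag}(\lambda_r)\,U^* ,
$$

where $U$ is unitary, and $U$ and the $\lambda_r$ extend analytically to a neighborhood of $0$. Each $\lambda_r$ is nonnegative and not identically zero, so it vanishes at $0$ to an even order $2\kappa_r$. The sum $\sum_r\kappa_r$ is the multiplicity of $\zeta_0$ as a zero of $\det G$.

Define scalar functions $d_r$ and $m_r$ as follows.

- If $\kappa_r=0$, put $d_r=\sqrt{\lambda_r}$ and $m_r=\sqrt{\lambda_r+\rho}$.
- If $\kappa_r=\kappa\ge1$, write $\lambda_r=f_r^{2\kappa}$, where $f_r$ is analytic and real on the real axis, with $f_r(0)=0$ and $f_r'(0)>0$. Let $\alpha_1,\dots,\alpha_\kappa$ be the roots of $\alpha^{2\kappa}=-1$ in the lower half-plane. Put $d_r=f_r^\kappa$ and $m_r=\prod_j(f_r-\rho^{1/(2\kappa)}\alpha_j)$.

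On the real axis, $|d_r|^2=\lambda_r$ and $|m_r|^2=\lambda_r+\rho$.

Fix $\eta_0$ so small that, for $|s|\le\eta_0$, the matrix $U$ is invertible, the $f_r$ are univalent, and $\det G$ has no other zero. Then $m_r$ has no zero on $\mathcal H_{\eta_0}$. Factor

$$
Q=K\operatorname{diag}(d_r/m_r)\,W,
$$

where

$$
K=M^{-1}U\operatorname{diag}(m_r),\qquad W=\operatorname{diag}(d_r)^{-1}U^{-1}G .
$$

Both $K$ and $W$ are unitary on the real axis. The function $W$ is independent of $\rho$. It is meromorphic and bounded along the real axis, so it is analytic at $0$.

The functions $K$ and $K^{-1}$ are analytic on $\mathcal H_{\eta_0}$. On its semicircular boundary they are bounded uniformly in $\rho$, because $M$ and the $m_r$ converge there to invertible limits. By the maximum principle, they are uniformly bounded on $\mathcal H_{\eta_0}$.

The reflection $K(s)=(K(\bar s)^*)^{-1}$ extends $K$ to $|s|<\eta_0$ with the same bound. By Cauchy's estimate, $K'$ is uniformly bounded on $|s|\le\eta_0/2$.

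For $\eta\le\eta_0/2$, the matrices $K$ and $W$ thus have bounded derivatives on $\mathcal H_\eta$ and lie within $O(\eta)$ of unitary matrices. The ratios $d_r/m_r$ are uniformly bounded there. Consequently, uniformly in small $\rho$,

$$
\|Q'\|_{L^2(\mathcal H_\eta)}=(1+O(\eta))\Big(\sum_r\|(d_r/m_r)'\|_{L^2(\mathcal H_\eta)}^2\Big)^{1/2}+O(\eta).\tag{C.2}
$$

*The scalar integrals.* The terms with $\kappa_r=0$ tend to zero. For $\kappa_r=\kappa\ge1$, we have $d_r/m_r=b(\rho^{-1/(2\kappa)}f_r)$, where

$$
b(s)=\frac{s^\kappa}{\prod_j(s-\alpha_j)} .
$$

As $\rho\downarrow0$, the sets $\rho^{-1/(2\kappa)}f_r(\mathcal H_\eta)$ exhaust the upper half-plane. By conformal invariance and Green's formula, $\frac1\pi\|(d_r/m_r)'\|^2_{L^2(\mathcal H_\eta)}$ tends to

$$
\frac1\pi\int_{\operatorname{Im}s>0}|b'|^2\,dA=\frac1{2\pi}\sum_{j=1}^\kappa\int_{\mathbb R}\frac{s^{2\kappa}}{1+s^{2\kappa}}\,\frac{|\operatorname{Im}\alpha_j|}{|s-\alpha_j|^2}\,ds .
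$$

Each measure $|\operatorname{Im}\alpha_j|\,|s-\alpha_j|^{-2}ds$ has mass $\pi$. It is invariant under $s\mapsto1/s$, because $|\alpha_j|=1$. This substitution replaces $s^{2\kappa}/(1+s^{2\kappa})$ by one minus itself. Each integral therefore equals $\pi/2$, and the expression equals $\kappa/4$.

Insert this in (C.2), sum over the zeros on the circle, and let $\eta\downarrow0$. We obtain $\mathcal D(Q)\to\beta+\gamma/4$. ∎

## Appendix D. Proof of Proposition 1

Fix $0<\delta<1/12$, and put

$$
\eta=\delta^3,\qquad L=\lceil(1+\delta)(N+1)\rceil\ge n,\qquad a=\eta^{1/L}.
$$

Let $\theta_r=\frac{2\pi}L\big(r-\frac{n+1}2\big)$ for $1\le r\le n$. Let $B(\zeta)=\sum_jg_j\zeta^j$ be the Blaschke product with zeros $ae^{i\theta_r}$. The zeros are closed under conjugation, so we may take $B$ to have real coefficients. Set $G(z)=B(1/z)$.

On the circle, $-i\,\partial_\theta B=\tau B$, where

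$$
\tau(\theta)=\sum_{r=1}^n\mathcal P_a(\theta-\theta_r),\qquad\mathcal P_a(\theta)=\sum_{j\in\mathbb Z}a^{|j|}e^{ij\theta}>0 .
$$

Completing the sum to all $L$ equally spaced angles gives

$$
\tau\le L\,\frac{1+\eta}{1-\eta}.\tag{D.1}
$$

We also have $(-i\partial_\theta)^2B=(\tau^2-i\tau')B$ and $\int\tau\tau'\,d\theta=0$. Parseval's identity therefore gives

$$
\sum_jj^pg_j^2=\frac1{2\pi}\int_0^{2\pi}\tau^p\,d\theta\qquad(p=1,2,3).
$$

For $p=1$ this equals $n$. So there is a random integer $Y$ with $\mathbb P(Y=j)=jg_j^2/n$. Its mean satisfies

$$
\frac{\mathbb EY}L=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\frac{\mathcal P_{a^2}(2\pi h/L)}L .
$$

Put $c=2\log(1/\eta)$. For fixed $h$, the last fraction tends to $2c/(c^2+4\pi^2h^2)$ as $L\to\infty$. These limits sum over $h\in\mathbb Z$ to $\coth(c/2)\ge1$. All terms are nonnegative, so $\mathbb EY\ge(1-\eta)L$ for all large $n$, uniformly in $L\ge n$.

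By (D.1), $\mathbb EY^2\le L\frac{1+\eta}{1-\eta}\mathbb EY$. Hence

$$
\mathbb E(Y-L)^2\le L^2-L\,\frac{1-3\eta}{1-\eta}\,\mathbb EY\le3\eta L^2 .
$$

By Chebyshev's inequality, $|Y-L|<\delta L/2$ with probability at least $1-12\delta$. On this event, $N<Y<(1+\delta/2)L$. Since $L\le(1+\delta+1/n)(N+1)$,

$$
\sum_{j>N}g_j^2=n\,\mathbb E\Big[\frac{\mathbf 1_{\{Y>N\}}}Y\Big]\ge\frac{1-12\delta}{(1+\delta/2)(1+\delta+1/n)}\cdot\frac n{N+1}.
$$

Choose $\delta$ small and then $n_0$ large. ∎
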